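# Quantized Inference with a Width-Independent Accuracy Exponent for Probabilistic Programs with Regular Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized inference, as in AQUA, tabulates the density of a probabilistic program on a grid. If the program has size $n$ and variable elimination keeps at most $w$ variables alive, the usual guarantee of error $\varepsilon$ costs about $n(n/\varepsilon)^w$ operations. We take the width $w$ out of this exponent.

Consider programs over a bounded box in which each factor reads at most $r$ variables and each variable occurs in boundedly many factors. If the log-factors have bounded Lipschitz constants, our deterministic algorithm computes the evidence and the posterior density to relative error $\varepsilon$ in
$$2^{O(w)}\,n\,(n/\varepsilon)^{r+\eta}$$
operations, for any fixed $r$ and $\eta>0$. The same cost gives total variation error $\varepsilon$ when each factor also has boundedly many polynomial guards of bounded degree, provided that posterior marginals on $rw$ variables have density $2^{O(w)}$. For generative programs with bounded conditional densities, this proviso can be dropped on most data sets drawn from the model. The exponents of $n$ and $1/\varepsilon$ are optimal up to $\eta$ among deterministic algorithms with oracle access to the factors.

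## 1 Introduction

Probabilistic programs are used to check fairness, privacy and robustness, and these uses call for inference with a known error. Samplers rarely supply one after a finite run. Exact systems such as PSI [2] and SPPL [3] do, but only when the program's integrals have a special form.

Huang, Dutta and Misailovic [1] proposed quantization as a middle course. Their system AQUA splits each variable into $M$ intervals, stores the joint density in a tensor called a Density Cube, and integrates out local variables as early as possible. Its error bound decreases like $1/M$, and a cube over $w$ live variables has $M^w$ entries. With $n$ factors, the errors add up, so the guarantee needs $M\approx n/\varepsilon$ and costs about $n(n/\varepsilon)^w$.

Discrete models are much cheaper. With Boolean variables, elimination costs $2^{O(w)}n$, so inference is fixed-parameter tractable in the width [4, 5]. Under quantization, each extra live variable multiplies the cost by $n/\varepsilon$ instead of by a constant. *Can a continuous variable be made to cost only a constant factor, at every accuracy, even when the program has kinks and branches?*

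**Layered Density Cubes.** We show that it can, for a broad class of programs. We write each factor as a sum of non-negative Density Cubes of increasing resolution. The analysis multiplies and marginalizes these sums exactly, except that it discards every cell whose description needs more than $B$ bits *in total over the live variables*.

A grid gives $\log(n/\varepsilon)$ bits to every variable at once. We prove that a shared budget of $O(w)+(r+\eta)\log_2(n/\varepsilon)$ bits is enough, where $r$ is the number of variables that one factor reads. Any variable may need high precision, but very little posterior mass needs it in many variables simultaneously.

**Example.** The following program has $k$ coupled chains, with the index $j$ taken modulo $k$.

```
for (j in 1:k) x[0,j] ~ Normal(0,1)
for (t in 1:T) for (j in 1:k)
  if (x[t-1,j] > x[t-1,j+1]) m = 1 else m = -1
  x[t,j] ~ Normal(x[t-1,j]/2 + m, 1)
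  observe(Laplace(x[t,j], 1), Y[t,j])
return x[T,1:k]
```

Its width is at most $2k$, and the exponent of $1/\varepsilon$ for a grid grows linearly in $k$. However, each factor reads at most three variables. For 99% of the data sets that the model generates, Corollary 9 gives total variation error $\varepsilon$ at cost $k^{O(k)}\,T\,(T/\varepsilon)^{3+\eta}$.

**Contributions.** Our results concern *regular* factors (Definition 2). These include log-Lipschitz functions, polynomial guards, powers of polynomials, and their sums and products. In the first three items, the domain is a bounded box, and we treat $r$, the regularity constant and the number of factors per variable as constants.

- **Log-Lipschitz programs.** We obtain pointwise relative error $\varepsilon$ at cost $2^{O(w)}n(n/\varepsilon)^{r+\eta}$ (Theorem 7a). Tail probabilities therefore have small relative error too.
- **Branches and hard constraints.** The same cost gives total variation error $\varepsilon$ if posterior marginals on $rw$ variables have density $2^{O(w)}$ (Theorem 7b). This holds automatically when each factor has a bounded ratio between its largest and smallest values.
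- **Model-generated data.** For generative programs with bounded conditional densities, we need no assumption on the posterior, the evidence or mixing. The guarantee holds with probability $1-\delta$ over the data, with $\varepsilon\delta$ in place of $\varepsilon$ in the cost (Theorem 8).
- **Extensions.** With $w^{O(w)}$ in place of $2^{O(w)}$, we handle light-tailed unbounded variables on model-generated data. We also handle log-Lipschitz factors that read any number of variables through $r$ linear forms, with exponent $O(r)$ (Section 4).
- **Lower bounds.** The dependence $n(n/\varepsilon)^r$ is necessary for deterministic oracle algorithms. Under the Strong Exponential Time Hypothesis, the exponent of the regularity constant is also nearly optimal for large $r$ (Section 5).

The results are theoretical, and we report no implementation.

## 2 Preliminaries

**Language Syntax and Semantics.** We use the core language
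$$S ::= \texttt{factor}(f)\ \mid\ S;S\ \mid\ \texttt{local}\ x\ \{S\}.$$
Every variable ranges over $[0,1)$, which is the bounded domain of [1] after rescaling. A factor $e$ is a measurable function $f_e\ge0$ of a non-empty set $X_e$ of variables. Each local variable is declared once and occurs in its block and nowhere else. We write $\mathrm{fv}(S)$ for the free variables of $S$. A program is a statement, and it returns its free variables.

Programs in the language of [1] translate as follows. Loops are unrolled and deterministic assignments are substituted. Sampling and observation statements become their densities. A density $f$ under a guard $b$ becomes $\mathbf 1_bf+\mathbf 1_{\neg b}$. We measure four parameters after this translation:

- the *size* $n$ is the number of sub-statements;
- the *width* $w$ is the maximum of $|\mathrm{fv}(S)|$ over sub-statements $S$;
- the *arity* $r$ bounds every $|X_e|$;
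- the *degree* $\Delta$ bounds the number of factors that contain any one variable.

Width corresponds to treewidth plus one. Suppose a factorization has a tree decomposition with bags of size at most $w$, and the root bag contains the returned variables. Place each factor in a bag that contains its variables, sequence the statements bottom-up, and declare each other variable local at its highest bag. The resulting program has width at most $w$.

**Probability Density.** The unnormalized density is $f=\prod_ef_e$ and the evidence is $z=\int f$. When we speak of the posterior $f/z$, we assume $0<z<\infty$. Let $g$ be the integral of $f$ over the local variables.

A function $\hat g$ is an *$\varepsilon$-approximation* if $0\le\hat g\le g$ and $\hat z:=\int\hat g\ge(1-\varepsilon)z$. In that case $\hat g/z$ lies below both $g/z$ and $\hat g/\hat z$. These two densities are therefore within $\varepsilon$ in total variation, and hence in Kolmogorov–Smirnov distance.

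The approximation is *pointwise* if also $\hat g\ge(1-\varepsilon)g$ everywhere. Then the estimated probability of every event, however rare, is correct to within a factor $(1-\varepsilon)^{\pm1}$.

**Cost Model.** We count arithmetic operations and calls to the factor oracles defined below. Distances and Lipschitz constants refer to the maximum norm.

## 3 Inference with Layered Density Cubes

### 3.1 Notation and Basic Definitions

**Definition 1 (Dyadic Box).** A dyadic box $Q$ over a set $X$ of variables is a product of intervals $[j2^{-\ell},(j+1)2^{-\ell})\subseteq[0,1)$, one for each $i\in X$. Its side along axis $i$ is $h_i(Q)=2^{-\ell_i(Q)}$, and $\mathrm{bits}(Q)=\sum_i\ell_i(Q)$. We regard $Q$ as a box over any larger set of variables by adding sides $[0,1)$.

We access a factor through an interval evaluation that also names an axis to refine.

**Definition 2 (Regular Factor).** Let $\lambda\ge1$. An oracle for a factor $f$ maps each dyadic box $Q$ to a number $\mathrm{lo}(Q)\ge0$, a number $\mathrm{gap}(Q)\in[0,1]$ and an axis $a=a(Q)$. The factor is *$\lambda$-regular* if there are measurable *sensitivities* $s_i(x)\in[1,\infty]$, functions of the factor's variables, with two properties.

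- **(R1)** For all $x\in Q$,
$$(1-\mathrm{gap}(Q))f(x)\le\mathrm{lo}(Q)\le f(x)\qquad\text{and}\qquad \mathrm{gap}(Q)\le h_a(Q)\,s_a(x).$$
- **(R2)** On almost every line parallel to axis $i$, the set $\{s_i>t\}$ has length at most $\lambda/t$ for all $t>0$.

The factor is *uniformly $\lambda$-regular* if one can take $s_i\equiv\lambda$.

The sensitivities appear only in the proofs. They may blow up near a jump or a zero of the factor.

**Lemma 1 (Regular Factors).** *Consider factors of at most $r$ variables.*

*(a) If $\ln f$ is $\lambda$-Lipschitz, with $\lambda\ge1$, then $f$ is uniformly $3\lambda$-regular.*

*(b) Let $\varphi$ be a non-constant polynomial of degree at most $d$. The guards $\mathbf 1[\varphi>0]$ and $\mathbf 1[\varphi\ge0]$ are $C_{d,r}$-regular. For real $c$, the function $|\varphi|^c$, set to zero where $\varphi=0$, is $C_{d,r}(1+|c|)$-regular. The constant does not depend on the coefficients of $\varphi$.*

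*(c) A sum or product of $k$ factors that are $\lambda$-regular is $k^2\lambda$-regular.*

*Proof of Lemma 1.* Let $y$ be the lower corner of $Q$.

(a) Let $a$ be an axis with the longest side $h$. Put $\mathrm{gap}=\min(1,3\lambda h)$, and let $\mathrm{lo}$ be any number between $f(y)\exp(-2\lambda h)$ and $f(y)\exp(-\lambda h)$. Then $f(x)\exp(-3\lambda h)\le\mathrm{lo}\le f(x)$ on $Q$.

(b) Let $h$ be the vector of sides of $Q$. For a polynomial $\psi$ of degree at most $d$, put
$$N_x(\psi)=\sum_\beta|\partial^\beta\psi(x)|\,h^\beta/\beta!.$$
Expanding each derivative by Taylor's formula gives, for $x,x'\in Q$,
$$N_{x'}(\psi)\le\sum_\mu|\partial^\mu\psi(x)|\,(2h)^\mu/\mu!\le2^dN_x(\psi).\tag{1}$$
Put $\sigma_i=h_iN_y(\partial_i\varphi)/N_y(\varphi)$ and $\sigma=\sum_i\sigma_i$. Since $\sigma N_y(\varphi)=\sum_\mu|\mu|\,|\partial^\mu\varphi(y)|h^\mu/\mu!$, every $x\in Q$ satisfies
$$|\varphi(x)-\varphi(y)|\le N_y(\varphi)-|\varphi(y)|\le\sigma N_y(\varphi).$$
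Hence $(1-2\sigma)N_y(\varphi)\le|\varphi(x)|\le N_y(\varphi)$.

Let $a$ maximize $\sigma_a$, and put $\mathrm{gap}=\min(1,8(1+|c|)\sigma)$, with $c=0$ for guards. If $\mathrm{gap}=1$, return $\mathrm{lo}=0$. Otherwise $\sigma<1/8$, so $\varphi$ has constant sign on $Q$ and $\ln|\varphi|$ varies there by at most $3\sigma$. For a guard, return its constant value. For a power, return $|\varphi(y)|^c\exp(-3|c|\sigma)$. This gives the first part of (R1).

Let $\rho_i(x)$ be the maximum of $|\partial_i\psi(x)/\psi(x)|$ over the non-zero polynomials $\psi=\partial^\beta\varphi$, with value $\infty$ if one of them vanishes at $x$. Comparing term by term gives $N_x(\partial_i\varphi)\le\rho_i(x)N_x(\varphi)$. By (1), $\sigma_i\le4^dh_i\rho_i(x)$ for every $x\in Q$. So (R1) holds with
$$s_i=\max\bigl(1,\ 8(1+|c|)\,r\,4^d\rho_i\bigr).$$

On almost every line parallel to axis $i$, no such $\psi$ vanishes identically. On that line, $|\psi'/\psi|>t$ forces the point to lie within $d/t$ of one of at most $d$ complex roots. Thus $\{\rho_i>t\}$ has length at most $2d^2(d+1)^r/t$, which gives (R2).

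(c) Add or multiply the lower bounds. Let the gap be the sum of the gaps, capped at 1, and use the axis of a component with the largest gap. Let $s_i$ be $k$ times the largest $i$-th sensitivity among the components that contain $i$. Then (R1) holds, and (R2) follows from a union bound. □

For example, on a bounded domain the lemma covers Normal and Laplace densities with Lipschitz parameters and scales bounded away from zero. It also covers Uniform densities with polynomial endpoints, Beta and Gamma densities with fixed parameters, and mixtures and polynomial branches of all these.

**Definition 3 (Layered Density Cube).** A layered cube over $X$ is a finitely supported map $P$ from dyadic boxes over $X$ to non-negative numbers. It represents the function $\gamma(P)(x)=\sum_{Q\ni x}P(Q)$.

The boxes with a given vector of side lengths form one ordinary Density Cube. Boxes from different layers overlap.

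**Definition 4 (Layers of a Factor).** The *refinement tree* of a factor $e$ has the unit box as its root. The children of $Q$ are its two halves along $a(Q)$. Let $\mathrm{lo}^*(Q)$ be the maximum of $\mathrm{lo}$ over $Q$ and its ancestors, and put
$$c_e(Q)=\mathrm{lo}^*(Q)-\mathrm{lo}^*(\text{parent of }Q)\ge0.$$
At the root we subtract zero. Boxes outside the tree have $c_e(Q)=0$.

The sum telescopes along a branch, so
$$\sum_{Q\ni x}c_e(Q)\le f_e(x)\quad\text{for every }x.\tag{2}$$

**Example 1.** For $f(x)=x$ and $Q=[y,y+h)$, take $\mathrm{lo}=y$ and $\mathrm{gap}=h/(y+h)$. This factor is 1-regular with $s(x)=1/x$. Its layers are the binary expansion $x=\sum_k2^{-k}\mathrm{bit}_k(x)$. In the product $x_1\cdots x_w$, a grid keeps the terms with $\max_ik_i$ below a threshold. Our analysis keeps those with $\sum_ik_i\le B$.

### 3.2 Analysis

**Analysis of Statements.** Fix an integer budget $B$. The algorithm computes, bottom-up, a layered cube $[\![S]\!]$ over $\mathrm{fv}(S)$ for each sub-statement. Boxes with more than $B$ bits get the value zero. For all other boxes,
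$$
\begin{aligned}
[\![\texttt{factor}(f_e)]\!](Q)&=c_e(Q),\\
[\![S_1;S_2]\!](Q)&=\sum_{Q_1\cap Q_2=Q}[\![S_1]\!](Q_1)\,[\![S_2]\!](Q_2),\\
[\![\texttt{local}\ x\ \{S\}]\!](Q)&=\sum_J|J|\;[\![S]\!](Q\times J).
\end{aligned}
$$
Here $J$ ranges over the dyadic intervals of $x$. The output is $\hat g=\gamma([\![\mathit{Prog}]\!])$. One pass over its entries gives $\hat z$ or the mass of any box.

To describe the output we track which products of layers survive.

**Definition 5 (Admissible Selection).** A *selection* picks a box $Q_e$ from the refinement tree of each factor. Its *load* at a sub-statement $S$ is
$$\mathrm{load}(S)=\sum_{i\in\mathrm{fv}(S)}\ \max\{\ell_i(Q_e): e\text{ occurs in }S,\ i\in X_e\}.$$
It is *admissible* if every load is at most $B$. Define
$$\hat f(x)=\sum_{\text{admissible selections}}\ \prod_ec_e(Q_e)\,\mathbf 1[x\in Q_e].$$

**Lemma 2 (Soundness).** *The output $\hat g$ is the integral of $\hat f$ over the local variables, and $0\le\hat f\le f$.*

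*Proof of Lemma 2.* The inequality follows from (2). For the identity, consider selections for the factors of $S$ that respect the budget at all sub-statements of $S$. If the selected boxes meet, their intersection is a box $Q\times R$, with $Q$ over $\mathrm{fv}(S)$ and $R$ over the variables declared in $S$. Moreover $\mathrm{bits}(Q)=\mathrm{load}(S)$.

We claim that $[\![S]\!](Q)$ is the sum of $\mathrm{vol}(R)\prod_ec_e(Q_e)$ over the selections that produce $Q$. We use structural induction.

1. For a factor, the claim is the definition.
2. In $S_1;S_2$, the variables declared in one part do not occur in the other. The intersection is therefore $(Q_1\cap Q_2)\times R_1\times R_2$, and the rule imposes exactly the one new load constraint.
3. The rule for `local` moves the interval $J$ from $Q$ to $R$. The load cannot increase, so no new constraint arises.

Applying the claim to the whole program proves the lemma. □

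**Lemma 3 (Cost).** *For every $\eta>0$, the analysis costs at most $nC_\eta^w2^{(1+\eta)B}$.*

*Proof of Lemma 3.* A refinement tree has fewer than $2^{B+1}$ boxes with at most $B$ bits. The rule for `local` reads each input entry once.

For sequencing, there are $2^{|\ell|}$ boxes with level vector $\ell$, where $|\ell|=\sum_i\ell_i$. Each lies in $\prod_i(\ell_i+1)$ dyadic boxes. So the number of pairs to examine is at most
$$\sum_{|\ell|\le B}2^{|\ell|}\prod_i(\ell_i+1)^2\le2^{(1+\eta)B}\Bigl(\sum_{k\ge0}(k+1)^22^{-\eta k}\Bigr)^w.$$
Indexing adds a factor polynomial in $w$ and $B$, which is absorbed by starting from a smaller $\eta$. □

Once the layers are formed, the analysis only adds and multiplies non-negative numbers, with $O(4^B)$ operations per entry. Rounding down to $O(B+\log(n/\varepsilon))$ significant bits therefore preserves soundness and loses at most a further factor $1-\varepsilon$.

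### 3.3 Formal Guarantee of Accuracy

Assume that every factor is $\lambda$-regular, with sensitivities $s_{e,i}$. Put $s_i(x)=\max_{e:\,i\in X_e}s_{e,i}(x)$. By (R2), these functions are finite almost everywhere. Fix $\alpha\in(0,1)$, and let
$$\theta=\alpha/r,\qquad\kappa=\exp\bigl(\alpha/(1-\alpha)\bigr).$$

We first express the discarded fraction of $f(x)$ as a probability. This removes any need to follow errors through the successive steps of the analysis.

**Lemma 4 (Discretization Error).** *At every $x$ where the sensitivities are finite,*
$$f(x)-\hat f(x)\le f(x)\,2^{-\theta B}\sum_S\ \prod_{i\in\mathrm{fv}(S)}\kappa\,\bigl(2\Delta s_i(x)\bigr)^\theta.$$

*Proof of Lemma 4.* We may assume $f(x)>0$. Give the factors independent tolerances $V_e$, uniform on $(0,1)$. Follow the branch of the refinement tree of $e$ that contains $x$. Let $Q_e$ be the first box on it with
$$\mathrm{lo}^*(Q_e)\ge(1-V_e)f_e(x).$$
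Such a box exists. Each split halves the chosen side, so $h_{a(Q)}(Q)\to0$ along the branch, and then $\mathrm{gap}(Q)\to0$ by (R1).

For $Q$ on this branch, $\Pr[Q_e=Q]=c_e(Q)/f_e(x)$. By independence,
$$\hat f(x)/f(x)=\Pr[\text{the selection }(Q_e)\text{ is admissible}].\tag{3}$$

Suppose $\ell_i(Q_e)=k\ge1$. Then some proper ancestor $Q'$ of $Q_e$ has $a(Q')=i$ and $h_i(Q')=2^{1-k}$. The search did not stop at $Q'$, so (R1) gives $V_e<\mathrm{gap}(Q')\le2^{1-k}s_{e,i}(x)$. Therefore
$$2^{\ell_i(Q_e)}\le 2s_i(x)/V_e\le2\Delta s_i(x)\,W_e,\qquad W_e:=\max\bigl(1,1/(\Delta V_e)\bigr).$$
This bound also holds when $\ell_i(Q_e)=0$.

Fix $S$ and write $X=\mathrm{fv}(S)$. Each factor has at most $r$ variables and $W_e\ge1$, so
$$2^{\theta\,\mathrm{load}(S)}\le\prod_{i\in X}\bigl(2\Delta s_i(x)\bigr)^\theta\prod_{e:\,X_e\cap X\ne\emptyset}W_e^\alpha.$$
The last product has at most $\Delta|X|$ independent terms. Each satisfies
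$$\mathbb E\,W_e^\alpha=1+\int_1^\infty\frac{\alpha t^{\alpha-1}}{\Delta t}\,dt=1+\frac{\alpha}{(1-\alpha)\Delta}\le\kappa^{1/\Delta}.$$
Markov's inequality now bounds $\Pr[\mathrm{load}(S)>B]$. Summing over $S$ and using (3) completes the proof. □

For uniformly regular factors, Lemma 4 is all we need. With guards, the sensitivities are unbounded and dependent, since many guard boundaries can meet at one point. Hölder's inequality would give integrability only for $\theta<1/w$, which would put the width back in the exponent. The next lemma reaches every $\theta<1/r$, with no assumption on how the boundaries meet. It adapts the random-ordering argument of Paturi, Pudlák and Zane [6].

**Lemma 5 (Joint Sensitivity).** *For each $i\in X$, let $t_i\ge1$ be a measurable function of a set $Y_i\ni i$ of at most $r$ variables. Suppose that on almost every line parallel to axis $i$, the set $\{t_i>t\}$ has length at most $1/t$ for all $t\ge1$. Then*
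$$\int\prod_{i\in X}t_i^{\alpha/r}\,dx\le(1-\alpha)^{-|X|}.$$

*Proof of Lemma 5.* Order all the variables uniformly at random. Let $I$ be the set of $i\in X$ that come last within $Y_i$. Then $\Pr[i\in I]\ge1/r$. Since $\ln t_i\ge0$, Jensen's inequality gives, at almost every $x$,
$$\prod_{i\in X}t_i^{\alpha/r}\le\exp\Bigl(\mathbb E\sum_{i\in I}\alpha\ln t_i\Bigr)\le\mathbb E\prod_{i\in I}t_i^\alpha.$$

Fix an order, and let $i$ be the last element of $I$. For any other $j\in I$, the function $t_j$ depends only on $j$ and on variables before $j$. So it does not depend on $x_i$. For almost all values of the other variables,
$$\int t_i^\alpha\,dx_i\le1+\int_1^\infty\alpha t^{\alpha-2}\,dt=\frac1{1-\alpha}.$$
Remove $i$ from $I$ and repeat. This gives $\int\prod_{i\in I}t_i^\alpha\le(1-\alpha)^{-|X|}$ for every order. Averaging over orders proves the lemma. □

**Definition 6 (Concentration Bound).** A number $H\ge1$ is a *concentration bound* if every set of at most $rw$ variables, local or returned, has marginal posterior density at most $H$.

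If $\sup f_e\le K\inf f_e$ for every factor, then $H=K^{\Delta rw}$ is a concentration bound. Indeed, the conditional density of a set $Y$ of variables given the rest is proportional to a product of at most $\Delta|Y|$ factors, so it is at most $K^{\Delta|Y|}$.

**Lemma 6 (Integration Error).** *Let $H$ be a concentration bound and $C_\alpha=2\kappa/(1-\alpha)$. Then*
$$1-\hat z/z\le nH\,2^{-\theta B}\bigl(C_\alpha\Delta(\lambda\Delta)^\theta\bigr)^w.$$

*Proof of Lemma 6.* Fix $S$ and write $X=\mathrm{fv}(S)$. There are at most $\Delta^{|X|}$ ways to assign to each $i\in X$ a factor $e(i)$ that contains it, and
$$\prod_{i\in X}s_i^\theta\le\sum_{e(\cdot)}\ \prod_{i\in X}s_{e(i),i}^\theta.\tag{4}$$
Each summand depends on at most $rw$ variables. Its posterior expectation is therefore at most $H$ times its Lebesgue integral. By Lemma 5 with $t_i=\max(1,s_{e(i),i}/\lambda)$, that integral is at most $(\lambda^\theta/(1-\alpha))^{|X|}$.

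Now divide the inequality of Lemma 4 by $z$ and integrate. There are $n$ sub-statements, each with $|X|\le w$, and $\hat z=\int\hat f$ by Lemma 2. □

**Theorem 7 (Width-Independent Accuracy Exponent).** *For every $r$ and $\eta>0$ there is a constant $C$ such that the following holds for all $\varepsilon\in(0,1)$ and all programs of size $n$, width $w$, arity $r$ and degree $\Delta$.*

*(a) Suppose the factors are uniformly $\lambda$-regular. Given $\lambda$, the analysis computes a pointwise $\varepsilon$-approximation at cost at most*
$$(C\lambda\Delta)^{(1+\eta)w}\;n\,(n/\varepsilon)^{r+\eta}.$$

*(b) Suppose the factors are $\lambda$-regular. Given $\lambda$ and a concentration bound $H$, the analysis computes an $\varepsilon$-approximation at cost at most*
$$(C\lambda\Delta^{r+1})^{(1+\eta)w}\;n\,(nH/\varepsilon)^{r+\eta}.$$

*Proof of Theorem 7.* Choose $\alpha<1$ and $\eta'>0$ with $(1+\eta')r/\alpha\le r+\eta$.

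For (a), let $B$ be the least integer with
$$2^B\ge(2\kappa^{1/\theta}\lambda\Delta)^w(n/\varepsilon)^{1/\theta}.$$
Lemma 4 with $s_i\equiv\lambda$ gives $\hat f\ge(1-\varepsilon)f$ everywhere. Lemma 2 carries this over to $\hat g$.

For (b), let $B$ be the least integer with
$$2^B\ge\bigl((C_\alpha\Delta)^{1/\theta}\lambda\Delta\bigr)^w(nH/\varepsilon)^{1/\theta},$$
and apply Lemmas 2 and 6.

In both cases the cost follows from Lemma 3 with $\eta'$, because $1/\theta=r/\alpha$ and $(1+\eta')/\alpha\le1+\eta$. □

Hard constraints can make $H$ very large, and Theorem 14 shows that it cannot simply be dropped. When the data come from the model, however, a bound on the conditional densities is enough.

**Definition 7 (Generative Model).** A generative model has variables $v_1,\dots,v_m$ and conditional densities $f_1,\dots,f_m$. Each $f_j$ involves $v_j$ and at most $r-1$ earlier variables, and $\int f_j\,dv_j=1$. Some of the variables, written $y$, are observed. Fixing $y$ gives a program whose syntax does not depend on $y$.

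The model is *$\lambda$-regular* if each $f_j$ is $\lambda$-regular once its observed arguments are fixed, with an oracle and sensitivities that depend measurably on those arguments. Factors with no latent variable are constants and do not affect relative errors.

**Theorem 8 (Model-Generated Data).** *Consider a $\lambda$-regular generative model with all $f_j\le K$. Run the analysis with the budget and cost of Theorem 7(b), putting $K^{rw}$ in place of $H$ and $\varepsilon\delta$ in place of $\varepsilon$. With probability at least $1-\delta$ over data $y$ drawn from the model, the output is an $\varepsilon$-approximation.*

*Proof of Theorem 8.* Any set $Y$ of model variables has joint marginal density at most $K^{|Y|}$. To see this, bound the factors $f_j$ with $v_j\in Y$ by $K$, and integrate the other variables from last to first.

The data have density $z(y)$, so
$$\mathbb E_y\bigl[1-\hat z(y)/z(y)\bigr]=\iint(f-\hat f)\,dx\,dy.$$
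Apply Lemma 4 and then (4). Each summand in (4) depends on at most $rw$ model variables, counting observed ones. Its integral against $f$ is thus at most $K^{rw}$ times its Lebesgue integral, which Lemma 5 bounds for each fixed $y$.

So the expected loss obeys the bound of Lemma 6 with $H=K^{rw}$, and is at most $\varepsilon\delta$. The loss is non-negative, and Markov's inequality finishes the proof. □

## 4 Extensions

**Unbounded Supports.** AQUA truncates unbounded variables to a box, and its convergence theorem is relative to that box. On model-generated data we can account for the truncation as well.

**Corollary 9 (Light Tails).** *Fix $r$, $\eta>0$ and $c\ge1$. Consider a generative model with at most $n$ real variables. Suppose that for every $R\ge2$:*

- *each variable satisfies $\Pr[|v_j|\ge R]\le c\exp(-R^{1/c})$;*
- *after restriction to $[-R,R)$ and rescaling to $[0,1)$, the conditional densities are $R^c$-regular in the sense of Definition 7 and at most $R^c$.*

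*Then with probability at least $1-\delta$ over the data, we obtain an $\varepsilon$-approximation for the untruncated model at cost $(2\Delta w)^{O(w)}\,n\,(n/\varepsilon\delta)^{r+\eta}$.*

*Proof of Corollary 9.* Put $u=2cn/(\varepsilon\delta)$ and $R=\max(2,(\ln u)^c)$. The region outside the box has joint probability at most $\varepsilon\delta/2$. We set $\hat f=0$ there.

Inside the box, the bound on $\iint(f-\hat f)$ in Theorem 8 uses only $\int f_j\,dv_j\le1$. It therefore applies to the restricted densities, and we make it at most $\varepsilon\delta/2$. Markov's inequality gives the accuracy claim.

Using $\eta/2$ in that theorem, the cost is $(2\Delta R)^{O(w)}n\,u^{r+\eta/2}$. Finally, $(\ln u)^k\le(2k/\eta)^ku^{\eta/2}$ for all $k>0$, and we apply this with $k=O(w)$. □

The program of Section 1 meets these conditions with $r=3$ and $\Delta=4$. Each state is a Gaussian of variance at most $4/3$ plus a term of magnitude at most 2. Lemma 1 gives regularity $O(R^2)$, and the rescaled densities are $O(R)$.

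**Linear Predictors.** A regression likelihood reads all the coefficients, so its arity can equal the width. But it reads them through one linear form. We now show that the number of such forms can replace the arity.

**Definition 8 (Wide Factor).** A *wide factor* has the form $f_e(x)=F_e(A_ex)$. The matrix $A_e$ has $r$ rows, one column for each variable of $X_e$, and entries in $[-1,1]$. The function $\ln F_e$ is $\lambda$-Lipschitz on $[-w,w]^r$, and an oracle evaluates $F_e$. The size of $X_e$ is limited only by the width.

**Theorem 10 (Wide Factors).** *Suppose every factor is either wide, or $\lambda$-regular of arity at most $r$. Let the degree $\Delta$ count both kinds. Given $\lambda$ and a concentration bound $H$, an $\varepsilon$-approximation can be computed deterministically at cost*
$$(2\lambda\Delta w)^{O(w)}\,(nH/\varepsilon)^{O(r)}.$$
*The first implied constant depends only on $r$, and the second is absolute. If the factors that are not wide are uniformly regular, then $H$ can be omitted and the approximation is pointwise.*

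*Proof of Theorem 10.* We give wide factors their own layers, indexed by quantized linear forms.

*Layers.* Fix a wide factor $e$, with columns $A_{e,i}$. Taking floors coordinatewise, define
$$q_{k,i}(x_i)=\bigl\lfloor A_{e,i}\lfloor2^kx_i\rfloor\bigr\rfloor\in\mathbb Z^r,\qquad q_k=\sum_{i\in X_e}q_{k,i}.$$
Then $\|q_{k,i}\|\le2^k$ and $\|2^{-k}q_k(x)-A_ex\|\le2w2^{-k}$. Put
$$d_k=2\lambda w2^{-k},\qquad G_k(t)=F_e(2^{-k}t)\exp(-3d_k),\qquad L_k=G_k\circ q_k.$$
It follows that $\exp(-4d_k)\le L_k/f_e\le\exp(-2d_k)$. Since $d_{k-1}=2d_k$, the functions $L_k$ are non-decreasing in $k$ and converge to $f_e$.

Let $b$ be the least integer with $2^{b/2}\ge40\lambda\Delta w^2$. Then
$$f_e=L_b+\sum_{k>b}\ \sum_{t,t'}\max\bigl(0,G_k(t)-G_{k-1}(t')\bigr)\,\mathbf 1[q_k=t,\ q_{k-1}=t'].$$
The base layer $L_b$ is a Density Cube with $b$ bits per variable.

*Analysis.* An entry now consists of a box and a set of *tags*, at most one per wide factor. A tag $(e,k,t,t')$ has level $k$. It requires that the sums of $q_{k,i}$ and $q_{k-1,i}$ over the still-free variables of $e$ equal the targets $t$ and $t'$. An entry represents the indicator of its box and of all its tags.

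Sequencing intersects boxes, unites tag sets and multiplies weights. To eliminate $x_i$, cut its interval into dyadic pieces on which all the relevant $q_{k,i}$ and $q_{k-1,i}$ are constant. For each piece, subtract these constants from the targets and multiply the weight by the length of the piece.

When a tag has no free variable left, remove it if both targets are zero, and delete the entry otherwise. Also delete entries with a level-$k$ target of norm above $w2^k$, since they represent zero. Identical entries are merged by adding their weights. All these operations are exact.

Let $B$ be the budget of Theorem 7 for $\alpha=1/2$ and error $\varepsilon/2$, and put $B'=\lceil2\log_2(6n/\varepsilon)\rceil$. Keep an entry only if its box has at most $B+bw$ bits and its tag levels sum to at most $B'$. Both tests depend only on the terms selected from the factors. So, as in Lemma 2, the output is the integral of the sum over the selections that pass every test. Eliminating the returned variables gives $\hat z$ or the mass of a box.

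*Error.* Fix $x$. Select each factor's term independently, with probability proportional to its value at $x$, as in (3). The base layers add at most $bw$ bits. The first test can therefore fail only if the factors that are not wide have load above $B$. Lemmas 4 and 6 bound this loss by $\varepsilon/2$, pointwise in the uniform case.

Let $k_e$ be the level selected for a wide factor, with $k_e=0$ for the base layer. For $k>b$,
$$\Pr[k_e\ge k]=1-L_{k-1}(x)/f_e(x)\le4d_{k-1}=16\lambda w2^{-k}.$$
Hence $\mathbb E\,2^{k_e/2}\le1+40\lambda w2^{-b/2}\le1+1/(\Delta w)$. At most $\Delta w$ factors can have tags at a given sub-statement. By Markov's inequality and a union bound, the second test fails somewhere with probability at most $3n2^{-B'/2}\le\varepsilon/2$.

*Cost.* At one sub-statement there are at most $\Delta w(2w2^k+1)^{2r}\le2^{(4r+1)k}$ tags of level $k>b$. There are $2^{B'}$ sequences of positive integers with sum at most $B'$. So there are at most $2^{(4r+2)B'}$ tag sets. There are at most $2^{O(w)}4^{B+bw}$ boxes, and elimination uses at most $2^{B'}$ pieces per entry. Each rule has cost polynomial in these quantities, which gives the stated bound. □

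For a regression with $N$ coefficients, $D$ observations, and log-Lipschitz priors and likelihoods, the cost is $(2\lambda DN)^{O(N)}\varepsilon^{-O(1)}$. The exponent of $1/\varepsilon$ no longer grows with $N$.

## 5 Lower Bounds

The arguments in this section are of standard types. They show which features of Theorem 7 are necessary.

**Histograms.** Adaptive choice of disjoint cells cannot give a width-independent exponent, as long as the cells are listed explicitly.

**Theorem 11.** *Let $f=\exp(x_1+\dots+x_w)$, a program with $r=\Delta=1$. Suppose $\tilde f$ is constant on each cell of a partition of $[0,1)^w$ into boxes, and $\|f-\tilde f\|_1\le\varepsilon z$. Then the partition has at least $\frac12(44\varepsilon)^{-w}$ cells.*

*Proof of Theorem 11.* On $[a,a+h)\subseteq[0,1)$, the function $\exp$ has $L^1$ distance at least $\exp(a)h^2/4$ from every constant. Its integral there is at most $\exp(a+1)h$. By Fubini's theorem, a cell with longest side $h$ contributes an error of at least $h/11$ times its mass.

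So cells with all sides at most $22\varepsilon$ carry at least half the posterior mass. The posterior density is at most $2^w$, so each such cell has mass at most $(44\varepsilon)^w$. □

**Size and Accuracy.** The next bound uses Bakhvalov's method of fooling functions (see [7]).

**Theorem 12.** *Let $\varepsilon\le1/2$ and $m/\varepsilon>96$. Consider programs with $m$ uniformly 3-regular factors on disjoint sets of $r$ local variables, so that $w=r$, $\Delta=1$ and $n=\Theta(rm)$. A deterministic oracle algorithm that always returns $\hat z\in[(1-\varepsilon)z,z]$ makes at least $\frac m6\bigl(\frac m{16\varepsilon}\bigr)^r$ calls on some such program.*

*Proof of Theorem 12.* Answer every query with $\mathrm{lo}=1$, an axis with the longest side $h$, and $\mathrm{gap}=h$. These answers are valid when all $f_e\equiv1$, so the algorithm returns $\hat z\le1$.

Let $D_e(x)$ be the distance from $x$ to the set consisting of the origin and the lower corners of the boxes queried for $e$. The same answers are valid for $f_e=1+D_e$, and Lemma 1(a) supplies answers for the unqueried boxes. This second program must therefore have $z\le1/(1-\varepsilon)\le1+2\varepsilon$.

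Let $T$ be the larger of $m$ and the number of calls. At least $m/2$ factors have at most $3T/m$ points in their set. Put $\rho=\frac12(m/6T)^{1/r}$. For each such factor, $D_e\ge\rho$ on at least half of the unit box. Hence $z\ge1+m\rho/4$, so $\rho\le8\varepsilon/m$. This is the stated bound for $T$. The bound exceeds $m$, so $T$ is the number of calls. □

**Regularity.** The Strong Exponential Time Hypothesis (SETH) [8] says that for every $\xi>0$ there is an $r$ such that $r$-SAT on $N$ variables has no $O(2^{(1-\xi)N})$ algorithm.

**Theorem 13.** *Assume SETH. For every $\xi\in(0,1)$ there is an $r$ such that the following holds for each fixed $w\ge r$. No algorithm finds $\hat z\in[z/2,z]$ for uniformly $\lambda$-regular programs of arity $r$ and width $w$, with at most $\binom wr$ factors, in time $\lambda^{(1-\xi)w}$ times a polynomial in the length of their description.*

*Proof of Theorem 13.* Take an $r$-CNF on $N$ variables, padded so that $w$ divides $N$. Split the variables into $w$ equal groups, and put $q=2^{N/w}$. The $q$ equal subintervals of $x_i$ encode the assignments to group $i$.

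For each of the $m=\binom wr$ sets $e$ of $r$ groups, call a grid cell *bad* if it falsifies a clause contained in those groups. Define
$$\psi_e=\min\bigl(1,\,4q\cdot\mathrm{dist}(x_e,\text{bad cells})\bigr),\qquad f_e=2^{M\psi_e},\qquad M=N+w+2.$$
Evaluating $\psi_e$ requires inspecting only $3^r$ cells. By Lemma 1(a), we may take $\lambda=12qM$.

If the formula is unsatisfiable, then at every point some $\psi_e$ vanishes, and $z\le2^{M(m-1)}$. If it is satisfiable, then all $\psi_e$ equal 1 on the product of the middle halves of suitable intervals. In that case $z\ge(2q)^{-w}2^{Mm}=4\cdot2^{M(m-1)}$.

The assumed algorithm separates these cases in time $2^{(1-\xi)N}\mathrm{poly}(N)$. For large $r$ this contradicts SETH. □

**Concentration.** The last bound adapts the subset-sum chain that Zeng et al. [9] use for exact model integration.

**Theorem 14.** *Without a concentration bound, and allowing $z=0$, finding $\hat z\in[z/2,z]$ is NP-hard even for $r=w=\Delta=2$ and an absolute constant $\lambda$.*

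*Proof of Theorem 14.* Take positive integers $a_1,\dots,a_m$ and an integer target $t$. Put $u_j=(2+\sum_ia_i)x_j$ and $\tau=1/(m+1)$. Use the factors $\mathbf 1[u_0<\tau]$, $\mathbf 1[t<u_m<t+1]$, and
$$\mathbf 1[0<u_j-u_{j-1}<\tau]+\mathbf 1[0<u_j-u_{j-1}-a_j<\tau]\qquad(1\le j\le m).$$
By Lemma 1, their regularity does not depend on the integers. The chain places $u_m$ above a subset sum by an amount in $(0,1)$, and every subset occurs with positive volume. So $z>0$ exactly when some subset sums to $t$. □

## 6 Related Work

**Quantized Inference.** AQUA [1] is our starting point, and we take from it the Density Cube and the early elimination of local variables. Dynamic discretization [10] adapts the cells to the posterior, and GuBPI [11] derives guaranteed bounds from interval traces. Bit blasting [12] encodes particular families of densities compactly in their binary digits. Wu et al. [13] discretize suitable programs using types. For optimization, Bienstock and Muñoz [14] combine binary expansions with tree decompositions, with an exponent of $1/\varepsilon$ that grows with the width.

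To our knowledge, no earlier deterministic algorithm for log-Lipschitz factors, or for the larger class of regular factors, has exponents of $n$ and $1/\varepsilon$ that are both independent of the width. For analytic factors, higher-order rules can converge faster than our bounds.

**Exact Inference.** Fixed-parameter tractability in the width is classical for discrete graphical models [4]. Peterseim and Lopuhaä-Zwakenberg [5] give a version for discrete probabilistic programs. Exact continuous inference behaves differently: Zeng et al. [9] show that it is #P-hard already on trees of large diameter.

**Sparse Grids and Dyadic Decompositions.** Restricting the sum of the levels is Smolyak's idea; see [15], and [16] for cost bounds with explicit dependence on the dimension. That theory generally assumes mixed smoothness and uses signed weights.

Non-negative dyadic decompositions appear in the work of Li and El Gamal [17] on distributed simulation. Devroye and Gravel [18] refine a box until interval bounds decide a rejection test, as we do in the proof of Lemma 4. Attaching one auxiliary uniform variable to each factor is the Edwards–Sokal representation [19].

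Our contribution is to impose a shared bit budget at every step of variable elimination and to bound the resulting loss relative to the evidence. Definition 2 and Lemma 5 extend this bound to jumps and zeros at the same exponent.

**Weak Interactions.** Gamarnik and Smedira [20] give a deterministic quasi-polynomial algorithm for continuous models whose factors are close to constant. Yin and Zhang [21] approximate high-temperature spin systems in time polynomial in the size and the number of spin values. These results need no bound on the width, but they require weak interactions. Ours bound the width and allow interactions of any fixed strength.

## 7 Conclusion

For programs with regular factors of bounded arity and degree, a live continuous variable need only cost a constant factor, as a discrete one does. This holds on every input for log-Lipschitz factors with a bounded constant. With branches and hard constraints, it holds when the concentration bound is $2^{O(w)}$, or on most data from a generative model with bounded conditional densities. Two cases remain outside our width-independent bounds: guards that read many variables, and long nonlinear chains of deterministic assignments, which raise the arity when substituted.
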